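\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mar}{mar}

\title{\bf A Tight Trade-off between Samples and ERM Calls\\ for Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
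A predictor is multicalibrated if no function in a given class of auditors
finds a bias among the inputs that share a prediction. Okoroafor showed that
error $\eps$ on a class of VC dimension $d$ can be reached with
$\widetilde O(d/\eps^3)$ samples and polynomially many calls to an empirical
risk minimization (ERM) oracle, and that this is nearly optimal once $d$
exceeds about $1/\eps$. We determine the sample complexity up to absolute
constants for all $d\ge C\log(1/\eps)$ and every budget of $q$ calls above a
fixed polynomial in $d/\eps$. It is
\[
  \Theta\Bigl(\frac1{\eps^3}+\frac d{\eps^2}+\frac d{\eps^3\log q}\Bigr).
\]
This removes the gap of a factor $d$ that remained below $d=1/\eps$, as well
as all logarithmic gaps. On ordered input spaces the bound is attained by
deterministic predictors. We also reduce the number of calls that suffice
for the rate $d/\eps^3$ from $\widetilde O(d/\eps^6)$ to $O(d/\eps^4)$.
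Finally, under a bipartite planted clique conjecture, we exhibit an explicit
class with polynomial-time ERM on which every polynomial-time learner needs
$\widetilde\Omega(d/\eps^{5/2})$ samples.
\end{abstract}

\section{Introduction}

Suppose a lender publishes a default probability for each applicant. A
regulator may want these numbers to be accurate within every group that a
short rule can describe, and not merely over all applicants. There are far
too many such rules to check one by one. What the lender does have is a
training routine that finds the rule best correlated with a list of weighted
examples. How much data does the lender need, and how much of it can be saved
by running the routine more often?

The regulator's requirement is \emph{multicalibration} \citep{hkrr}. Given a
class $\cH$ of \emph{auditors} $h:\cX\to\{\pm1\}$ and a distribution of pairs
$(X,Y)\in\cX\times[0,1]$, the prediction $V$ made at $X$ should satisfy
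\begin{equation}\label{eq:mc}
  \sup_{h\in\cH}\ \sum_v\bigl|\E[h(X)\one\{V=v\}(v-Y)]\bigr|\le\eps .
\end{equation}
The routine is a weighted ERM oracle for $\cH$.

Let $d$ be the VC dimension of $\cH$. A learner that enumerates a cover of
the class needs only $\widetilde O(\eps^{-3}+d\eps^{-2})$ samples \citep{nr};
we call this the \emph{additive rate}. \citet{oko} gave a learner that uses
$\widetilde O(d\eps^{-3})$ samples and $\widetilde O(d\eps^{-6})$ ERM calls.
The same paper proves that polynomially many calls force
$\Omega(d\eps^{-3}/\log^5(1/\eps))$ samples when
$\eps^{-1}\log(1/\eps)\lesssim d\le\mathrm{poly}(1/\eps)$, using classes
that are hidden from the learner. Three questions remain, of which the first
and third are raised there.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Does oracle access also cost samples when $d\ll1/\eps$?}
\item \emph{How many samples does a given budget of oracle calls save?}
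\item \emph{Is the additive rate efficiently attainable for explicit
  classes?}
\end{enumerate}
We answer the first two with bounds that match up to constants. We answer the
third negatively under an average-case hardness conjecture.

\subsection{Main results}

A \emph{$q$-query black-box learner} sees $\cH$ only through $q$ ERM calls
and is otherwise unrestricted (Definition~\ref{def:erm}). Put
\[
  \mathsf n(d,\eps,q)=\frac1{\eps^3}+\frac d{\eps^2}+\frac d{\eps^3\log q}.
\]

\begin{theorem}[Samples versus ERM calls]\label{thm:main}
There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item \emph{Upper bound.} Let $\eps,\delta\in(0,1/2)$,
  $\bar d=d+\log(1/(\eps\delta))$, and $q\ge(C\bar d/\eps^5)^2$. One algorithm,
  using $C\,\mathsf n(\bar d,\eps,q)$ samples, at most $q$ ERM calls, and
  $\mathrm{poly}(q)$ other operations, outputs with probability at least
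  $1-\delta$ a randomized predictor satisfying~\eqref{eq:mc}. A variant does
  so with $C\bar d/\eps^3$ samples and $C\bar d/\eps^4$ calls. Given a
  computable total order on $\cX$, either output can be made deterministic
  at the cost of a factor $O(\log(1/\delta))$ in samples and calls.
\item \emph{Lower bound.} Let $\eps\le c$, $d\ge C\log(1/\eps)$, and
  $q\ge1/\eps$. If a $q$-query black-box learner achieves~\eqref{eq:mc} with
  probability $2/3$ for all classes of VC dimension at most $d$ and all
  distributions, then it uses at least $c\,\mathsf n(d,\eps,q)$ samples.
\end{enumerate}
\end{theorem}

For $d\ge C\log(1/\eps)$ and constant $\delta$ we have $\bar d=O(d)$, so the
two parts match. In particular, if $d\le\mathrm{poly}(1/\eps)$, the sample
complexity with a large enough polynomial number of calls is
\[
  \Theta\Bigl(\frac d{\eps^3\log(1/\eps)}\Bigr).
\]
At $d=\eps^{-1/2}$, for instance, the lower bound rises from
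$\widetilde\Omega(\eps^{-3})$ to $\widetilde\Omega(\eps^{-7/2})$. Within the
range of part~(a), $O(\eps^{-3}+d\eps^{-2})$ samples suffice if and only if
$\log q=\Omega(\min\{d,1/\eps\})$. The randomized predictor stores one
auditor per sample and makes no oracle calls after training.

Our second result concerns learners that know the class completely.

\begin{theorem}[Explicit classes]\label{thm:explicit}
Assume the partite bipartite planted clique conjecture
(Conjecture~\ref{conj}). Fix a rational $\alpha>0$ and let
$d=\lceil\eps^{-\alpha}\rceil$. There are explicit classes $\cH_\eps$ of VC
dimension at most $d$, with polynomial-time weighted ERM, such that no
$\mathrm{poly}(1/\eps)$-time learner does the following for all small $\eps$
and all distributions: from $d\eps^{-5/2}/\log^{14}(1/\eps)$ samples, output
with probability $2/3$ a polynomial-time samplable predictor that
satisfies~\eqref{eq:mc} for $\cH_\eps$.
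\end{theorem}

For every $\alpha>1/2$, this sample size exceeds the additive rate by a
polynomial factor.

\subsection{Related work}

\paragraph{Sample complexity of multicalibration.}
\citet{clnr} established the rate $\widetilde\Theta(\eps^{-3})$ for classes
of polynomial size. \citet{nr} obtained the additive rate with deterministic
predictors, and we use their idea of fixing one random seed per cell of a
sampled partition. The work closest to ours is \citet{oko}. From its upper
bound we take the use of one online learner for each member of a small family
of sign vectors, and the device of measuring residuals before rounding to the
grid. From its lower bound we take the architecture of blocks, anchors,
planted auditors, and further auditors that mask the planted ones. That lower
bound already weakens like $1/\log q$ for large $q$, and that paper reaches
the additive rate, up to logarithms, with $2^{O(1/\eps)}$ calls per sample.
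Our forecaster applies the update of \citet{hkrr} against a no-regret
auditor, as in the game dynamics of \citet{hjz}.

\paragraph{Oracle-efficient learning and optimization.}
In hybrid online learning \citep{lm}, inputs are independent and feedback is
adversarial. \citet{bh} achieved regret $\widetilde O(\sqrt{dT})$ with one
ERM call per round by perturbing the weights of past inputs. Their
logarithmic factors would swamp the factor $\log q$ in
Theorem~\ref{thm:main}, so we use a variant with discrete noise and adapt
their proof. The factor $\sqrt{m/\log q}$ in Section~\ref{sec:tests} is
familiar from approximating diameters of $m$-dimensional convex bodies with
an oracle \citep{brieden,kn}. The clipping and partitioning in
Lemma~\ref{lem:decoy} come from the analysis of Rademacher sums by
\citet{ms}.

\paragraph{Average-case reductions.}
\citet{br} derived a gap between statistical and efficient sample complexity
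for sparse PCA from planted clique, and our explicit instance is a relative
of that problem. The Gaussianization, rotation, and cloning steps in our
reduction are standard \citep{mw,bb}.

\subsection{Technical overview}

\paragraph{The upper bound.}
The sum in~\eqref{eq:mc} is an $\ell_1$ norm over $m\approx1/\eps$ values.
About $2^\ell m^2$ sign vectors capture this norm within a factor
$\kappa\approx\sqrt{m/\ell}$. In $T$ rounds we drive the bias against all of
them, and all auditors, down to about $\sqrt{(d+\ell)/T}$. Hence
$T\approx(m/\ell)(d+\ell)/\eps^2$ samples suffice, and
$\ell\approx\min\{m,\log q\}$ gives the theorem. The forecaster runs gradient
descent at each input and needs only one drawn auditor per round, which
accounts for the saving in calls. For a deterministic output, we shrink the
step size at inputs that recur in a preliminary sample.

\paragraph{The lower bounds.}
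In \citet{oko}, all $2^J$ block-constant functions on $J\approx1/\eps$ blocks
serve as anchors, which forces $d\gtrsim1/\eps$. We show that $O(J^4)$ square
waves suffice and lose only a constant factor. The planted auditors carry a
random sign on each block of $D$ inputs. We mask them with an explicit class
of VC dimension about $d$, which they beat on a fixed query with probability
$e^{-\Omega(d/D)}$. So $D\approx d/\log q$ is affordable, and the learner
must pay $\eps^{-2}$ samples for each of the $JD$ inputs. For
Theorem~\ref{thm:explicit}, a random rotation turns the rows of a planted
biclique into unknown signed amplitudes on the blocks.

\subsection{Paper organization}

Section~\ref{sec:prelim} gives definitions and tools. Section~\ref{sec:mc}
contains the algorithm and the black-box lower bound.
Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}, and
Section~\ref{sec:det} completes the proof of Theorem~\ref{thm:main}.
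Section~\ref{sec:disc} lists open problems. The appendices prove the two
online tools.

\section{Setting and definitions}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural, and $C,c$ are positive absolute constants that may
vary. The class $\cH$ has VC dimension at most $d$, where $d\ge1$, and its
growth function is $\Pi$. Examples have law $\cD$ with input marginal $\cD_X$,
and $f(x)=\E[Y\mid X=x]$. Suprema over $\cH$ and order intervals are assumed
measurable. A randomized predictor $Q$ draws $V\sim Q_X$ from a finite subset
of $[0,1]$, independently of $Y$ given $X$. We write $\MC(Q)$ for the left
side of~\eqref{eq:mc}, and $u_B$ for the restriction of a vector $u$ to $B$.

\subsection{Oracles and hybrid online learning}

\begin{definition}[ERM oracle and black-box learner]\label{def:erm}
Given pairs $(x_i,u_i)\in\cX\times\R$, a \emph{weighted ERM oracle} returns a
maximizer of $\sum_iu_ih(x_i)$ over $\cH$. Ties are resolved using only the
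query and independent randomness. A \emph{$q$-query black-box learner} gets
independent examples, makes at most $q$ adaptive calls, may evaluate the
returned auditors anywhere, and then outputs a predictor. It must work for
every rule of resolving ties.
\end{definition}

Our online learner uses integer noise with law $\Pr\{\xi=j\}=2^{-|j|}/3$. On
round $t$, having seen inputs and feedback $(X_s,Z_s)_{s<t}$, it draws fresh
independent $\xi_1,\dots,\xi_{t-1}$ and asks the oracle for
\begin{equation}\label{eq:ftpl}
  h_t\in\arg\max_{h\in\cH}\ \sum_{s<t}(Z_s+\xi_s)h(X_s).
\end{equation}

\begin{lemma}[Hybrid regret]\label{lem:hybrid}
Suppose that $X_t\sim\cD_X$ is independent of the earlier rounds, that
$Z_t\in\{\pm1\}$, and that $(X_t,Z_t)$ is independent of $h_t$ given the
earlier rounds. With probability at least $1-\zeta$,
\[
  \sup_{h\in\cH}\sum_{t\le T}Z_t\bigl(h(X_t)-h_t(X_t)\bigr)
  \le C\sqrt{T(d+\log(1/\zeta))}.
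\]
\end{lemma}

The proof is in Appendix~\ref{app:hybrid}.

\subsection{Probabilistic tools}

For fixed points $x_i$, reals $a_i$, independent uniform signs $\upsilon_i$,
and $\gamma\ge0$, the variable $S=\sup_h\sum_i\upsilon_ia_ih(x_i)$ satisfies
\begin{equation}\label{eq:rad}
  \E S\le C\sqrt d\,\|a\|_2,\qquad
  \E e^{\gamma S}\le\exp\bigl(C\gamma\sqrt d\,\|a\|_2+\gamma^2\|a\|_2^2/2\bigr).
\end{equation}
These standard bounds follow from Dudley's integral with the packing bound of
\citet{haussler}, and from the bounded-differences inequality.
Appendix~\ref{app:mart} deduces the next lemma from them.

\begin{lemma}[Predictable signs]\label{lem:mart}
Let $O,O_1,\dots,O_T$ be independent copies of $(X,Y,U)$, where
$(X,Y)\sim\cD$ and $U$ is independent and uniform on $[-1,1]$. Let each
$\{\pm1\}$-valued map $z_t$ be determined by $O_1,\dots,O_{t-1}$ and
independent randomness. With probability at least $1-\zeta$,
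\[
  \sup_{h\in\cH}\sum_{t\le T}\bigl(\E_O[h(X)z_t(O)]-h(X_t)z_t(O_t)\bigr)
  \le C\sqrt{T(d+\log(1/\zeta))}.
\]
\end{lemma}

For every $N$ there is an explicit family $\cW_N\subseteq\{\pm1\}^N$ of at
most $8N^2$ vectors such that a uniform $w\in\cW_N$ has four-wise independent
uniform coordinates \citep{abi}. Since $Z=\langle u,w\rangle$ satisfies
$\E Z^4\le3(\E Z^2)^2$ and, by H\"older's inequality,
$\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, we have
\begin{equation}\label{eq:khin}
  \E_w|\langle u,w\rangle|\ge\|u\|_2/\sqrt3\qquad(u\in\R^N).
\end{equation}

\section{Multicalibration}\label{sec:mc}

This section gives the randomized learner (Theorem~\ref{thm:batch}) and
proves Theorem~\ref{thm:main}(b).

\subsection{Signed tests}\label{sec:tests}

Let $\Lambda=\{0,1/K,\dots,1\}$ and $m=K+1$, and let $\lfloor a\rceil$ be a
point of $\Lambda$ nearest to $a$. Following \citet{oko}, a family of
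\emph{tests} $\cS\subseteq\{\pm1\}^\Lambda$ has \emph{distortion} $\kappa$ if
$\|u\|_1\le\kappa\max_{\sigma\in\cS}\langle\sigma,u\rangle$ for all $u$. All
our families are closed under negation. By Parseval's identity, the signed
rows of a Hadamard matrix give fewer than $4m$ tests with distortion
$\sqrt m$; this is the family used there. Larger families do better.

\begin{lemma}[Piecewise tests]\label{lem:tests}
For each integer $1\le\ell\le m$ there is a family $\cS_\ell$ of at most
$2^{\ell+3}m^2$ tests with distortion $\sqrt{6m/\ell}$.
\end{lemma}

\begin{proof}
Split $\Lambda$ into $\ell$ parts $B$ of size at most $2m/\ell$. Take all
$w\in\cW_m$, multiplied by an arbitrary sign on each part.
By~\eqref{eq:khin},
\[
  \max_{\sigma\in\cS_\ell}\langle\sigma,u\rangle
  \ge\E_w\sum_B|\langle w_B,u_B\rangle|
  \ge\sum_B\frac{\|u_B\|_2}{\sqrt3}\ge\frac{\|u\|_1}{\sqrt{6m/\ell}}.\qedhere
\]
\end{proof}

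For $p:\cX\to[0,1]$, define
\[
  \Gamma(p;h,\sigma)=\E\bigl[h(X)\,\sigma(\lfloor p(X)\rceil)\,(p(X)-Y)\bigr].
\]
If $Q$ is the uniform mixture of
$\lfloor p_1\rceil,\dots,\lfloor p_T\rceil$ and $\cS$ has distortion
$\kappa$, then
\begin{equation}\label{eq:convert}
  \MC(Q)\le\frac1{2K}+\kappa\sup_{h\in\cH,\,\sigma\in\cS}
  \frac1T\sum_{t\le T}\Gamma(p_t;h,\sigma).
\end{equation}
Indeed, replacing each residual $\lfloor p_t(X)\rceil-Y$ by $p_t(X)-Y$ moves
the vector of biases by at most $1/(2K)$ in $\ell_1$, and we apply the
distortion to the resulting vector.

\subsection{Reduction to hybrid online learning}

Algorithm~\ref{alg} takes a starting predictor $p_1$ and a damping function
$\lambda:\cX\to[1,\infty)$. Nonconstant choices of these are needed only in
Section~\ref{sec:det}. The predictors $p_t$ are stored through the pairs
$(h_{t,\sigma_t},\sigma_t)$, and the algorithm makes $T|\cS|$ calls.

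\begin{algorithm}[ht]
\caption{Gradient descent against signed tests}\label{alg}
\begin{algorithmic}[1]
\Require $\cS$, $T$, $p_1$, $\lambda$, and $b\ge d+\log|\cS|$; put
  $\eta=1/\sqrt{Tb}$
\For{$t=1,\dots,T$}
\State for each $\sigma\in\cS$, get $h_{t,\sigma}$ from~\eqref{eq:ftpl} with
  the feedback $(Z_{s,\sigma})_{s<t}$
\State draw $\sigma_t$ from $P_t(\sigma)\propto
  \exp\bigl(\sqrt{b/T}\sum_{s<t}h_{s,\sigma}(X_s)Z_{s,\sigma}\bigr)$
\State let $p_{t+1}(x)$ be $p_t(x)-\frac\eta{\lambda(x)}h_{t,\sigma_t}(x)\,
  \sigma_t(\lfloor p_t(x)\rceil)$, clipped to $[0,1]$
\State read $(X_t,Y_t)$ and draw $U_t$ uniformly from $[-1,1]$
\State for each $\sigma\in\cS$, set
  $Z_{t,\sigma}=\sigma(\lfloor p_t(X_t)\rceil)\sgn(p_t(X_t)-Y_t-U_t)$
\EndFor
\State \Return $p_1,\dots,p_T$
\end{algorithmic}
\end{algorithm}

Write $G_t=\Gamma(p_t;h_{t,\sigma_t},\sigma_t)$ and
$\Phi_t=\E_X[\lambda(X)(p_t(X)-f(X))^2]$.

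\begin{lemma}[Online guarantee]\label{lem:online}
Let $t\le T$. We always have
\begin{equation}\label{eq:pot}
  \Phi_{t+1}\le\Phi_1-2\eta\sum_{s\le t}G_s+\eta^2T,
\end{equation}
and, for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:reg}
  \sup_{h\in\cH,\,\sigma\in\cS}\sum_{s\le t}\Gamma(p_s;h,\sigma)
  \le\sum_{s\le t}G_s+C\sqrt{T(b+\log(1/\zeta))}.
\end{equation}
\end{lemma}

\begin{proof}
Clipping does not increase the distance to $f(x)\in[0,1]$. Expanding the
square and using $\lambda\ge1$ gives $\Phi_{s+1}\le\Phi_s-2\eta G_s+\eta^2$,
and hence~\eqref{eq:pot}.

For~\eqref{eq:reg}, note that $\E_U\sgn(a-U)=a$ for $|a|\le1$. Thus
$\Gamma(p_s;h,\sigma)=\E_O[h(X)z_{s,\sigma}(O)]$, where $z_{s,\sigma}$ is the
predictable map that defines $Z_{s,\sigma}$. Let $\preceq$ denote inequality
up to an additive $C\sqrt{T(b+\log(1/\zeta))}$. With probability $1-\zeta$,
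simultaneously for all $h$ and $\sigma$, and with sums over $s\le t$,
\begin{align*}
  \sum_s\Gamma(p_s;h,\sigma)
  &\preceq\sum_sh(X_s)Z_{s,\sigma}
  \preceq\sum_sh_{s,\sigma}(X_s)Z_{s,\sigma}\\
  &\preceq\sum_s\sum_{\sigma'}P_s(\sigma')h_{s,\sigma'}(X_s)Z_{s,\sigma'}
  \preceq\sum_sG_s .
\end{align*}
The first two steps are Lemmas~\ref{lem:mart} and~\ref{lem:hybrid}, with
failure probability $\zeta/(3|\cS|)$ for each test.
Lemma~\ref{lem:hybrid} applies because $p_s$ is fixed before the draws of
round $s$. The third step is the regret bound
$\sqrt{T/b}\,\log|\cS|+\sqrt{Tb}/2$ of exponential weights. The last is
Azuma's inequality: given the earlier rounds and all the $h_{s,\sigma'}$,
both summands have mean
$\sum_{\sigma'}P_s(\sigma')\Gamma(p_s;h_{s,\sigma'},\sigma')$.
\end{proof}

\begin{theorem}[Batch guarantee]\label{thm:batch}
Run Algorithm~\ref{alg} with $p_1\equiv1/2$, $\lambda\equiv1$, and
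$b=d+\log(|\cS|/\delta)$. With probability at least $1-\delta$, the uniform
mixture $Q$ of the $\lfloor p_t\rceil$ has
$\MC(Q)\le1/(2K)+C\kappa\sqrt{b/T}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:pot}, $\sum_{t\le T}G_t\le1/(2\eta)+\eta T/2\le\sqrt{Tb}$.
Combine this with~\eqref{eq:reg} and~\eqref{eq:convert}.
\end{proof}

\subsection{Optimality among black-box ERM learners}

We first show that a multicalibrated predictor must correlate with small
perturbations of the mean (Lemma~\ref{lem:track}). We then show how to keep
the auditors that enforce this out of the oracle's answers
(Lemma~\ref{lem:decoy}).

\paragraph{Anchors.}
Suppose each input $x$ lies in a block $j(x)\in[J]$. For a spacing $\Delta$
with $J\Delta\le1/4$, let $c_j=1/4+j\Delta$. The windows
$I_j=\{v:|v-c_j|<\Delta/2\}$ are disjoint. For a predictor $Q$, let
\[
  r_Q(x)=\sum_{v\in I_{j(x)}}Q_x(v)(v-c_{j(x)})\in[-\Delta/2,\Delta/2].
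\]
The \emph{anchors} are the functions $x\mapsto\sgn\cos(\nu j(x)+\phi)$, for
all real $\nu,\phi$ at which none of the $J$ cosines vanishes. By periodicity
we may take $(\nu,\phi)\in[0,2\pi)^2$. In this square the cosines vanish on
at most $\sum_j2(j+1)\le4J^2$ lines, and the anchor is the same throughout
each region they cut out. So there are at most $16J^4$ anchors, and they can
be listed in polynomial time.

\begin{lemma}[Tracking the perturbation]\label{lem:track}
Let $f(x)=c_{j(x)}+e(x)$, where $e(x)=g_{j(x)}\rho(x)$ with $|g_j|\le\beta$
and $\rho(x)\in\{\pm1\}$. Suppose that $\cH$ contains the anchors and the
functions $x\mapsto w_{j(x)}\rho(x)$ for $w\in\cW_J$. If
$\MC(Q)\le\eps\le\beta/4$, then
\[
  \E[e(X)r_Q(X)]\ge\E[e(X)^2]-5\beta^3/\Delta-\beta\eps .
\]
\end{lemma}

\begin{proof}
For all $h\in\cH$ and $\sigma:[0,1]\to[-1,1]$,
\begin{equation}\label{eq:dual}
  \E[h(X)\sigma(V)(V-f(X))]\le\eps .
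\end{equation}
Let $u=(V-c_{j(X)})/\Delta$. Apply~\eqref{eq:dual} to the anchor
$(\nu,\phi)$ and $\sigma(v)=\sin(\nu(v-1/4)/\Delta+\phi)$. Averaging
$h(X)\sigma(V)$ over uniform $\phi\in[0,2\pi)$ gives $(2/\pi)\sin(\nu u)$.
Averaging further over $\nu>0$ with density $e^{-\nu}$ gives
$(2/\pi)u/(1+u^2)$. Since $V-f(X)=\Delta u-e(X)$ and $|u|/(1+u^2)\le1/2$,
\[
  \Delta\,\E\frac{u^2}{1+u^2}\le\frac{\pi\eps}2+\frac\beta2\le\beta,
  \qquad\text{so}\qquad
  \Pr\{V\notin I_{j(X)}\}=\Pr\{|u|\ge1/2\}\le\frac{5\beta}\Delta .
\]
Next apply~\eqref{eq:dual} to $h(x)=w_{j(x)}\rho(x)$, with
$\sigma=-w_jg_j/\beta$ on each $I_j$ and $\sigma=0$ elsewhere. Averaging over
$w\in\cW_J$ cancels the terms in which $V$ lies in the window of another
block. What remains is
\[
  \E[e(X)^2\one\{V\in I_{j(X)}\}]-\E[e(X)r_Q(X)]\le\beta\eps .
\]
Removing the indicator costs at most $\beta^2\cdot5\beta/\Delta$.
\end{proof}

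\paragraph{Decoys.}
Now let $\cX=[J]\times[D]$, ordered lexicographically, and $N=JD$. For an
integer $k\ge1$, the \emph{decoys} are the pointwise products of a vector in
$\cW_N$ with a sign vector that changes sign at most $2k$ times. After
merging repeated inputs, an ERM query is a vector $u\in\R^\cX$.

\begin{lemma}[Decoys win a fixed query]\label{lem:decoy}
Fix $u\in\R^\cX$ and $\tau\in\{\pm1\}^\cX$. Let $h(x)=\theta_{j(x)}\tau_x$
for uniform $\theta\in\{\pm1\}^J$. The probability that $\langle u,h\rangle$
exceeds the score of every decoy is at most $e^{-k/(6D)}$.
\end{lemma}

\begin{proof}
If $u$ has at most $k$ nonzero entries, some decoy has the maximum possible
score $\|u\|_1$. Otherwise, by continuity, there is $a>0$ with
$\sum_x\min\{u_x^2/a^2,1\}=k$. Let $\bar u$ be $u$ clipped to $[-a,a]$, so
that $\|\bar u\|_2^2=ka^2$.

Cut $\cX$ from left to right into maximal intervals $B$ with
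$\|\bar u_B\|_2\le a$. Two consecutive intervals together have squared norm
above $a^2$, so there are fewer than $2k$ intervals. If $|u_x|>a$, then $x$
is the only point of its interval at which $u$ is nonzero. On all other
intervals, $u_B=\bar u_B$. We choose the best sign on each interval and
apply~\eqref{eq:khin} to the intervals of the second kind. This shows that
some decoy has score at least
\[
  \E_w\sum_B|\langle u_B,w_B\rangle|
  \ge\|u-\bar u\|_1+\sum_B\frac{\|\bar u_B\|_2}{\sqrt3}
  \ge\|u-\bar u\|_1+\frac{ka}{\sqrt3},
\]
where the last step uses $\|\bar u_B\|_2\ge\|\bar u_B\|_2^2/a$.

On the other hand,
$\langle u,h\rangle\le\|u-\bar u\|_1+\sum_j\theta_jy_j$ with
$y_j=\sum_{x:j(x)=j}\bar u_x\tau_x$. By Cauchy--Schwarz,
$\sum_jy_j^2\le Dka^2$. Hoeffding's inequality therefore gives
$\Pr\{\sum_j\theta_jy_j>ka/\sqrt3\}\le e^{-k/(6D)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
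Set $\beta=4\eps$, $\Delta=50\beta$, and $J_0=\lfloor1/(800\eps)\rfloor$. For
$J\le J_0$, let $X$ be uniform on $[J]\times[D]$, and let $Y$ be Bernoulli
with mean $c_{j(X)}+\beta\tau_X\in[1/4,3/4]$. The signs $\tau_x$ are drawn
independently and uniformly. Put $R(Q)=N^{-1}\sum_x\tau_xr_Q(x)$. For any
class to which Lemma~\ref{lem:track} applies,
\begin{equation}\label{eq:success}
  \MC(Q)\le\eps\quad\Longrightarrow\quad
  R(Q)\ge\beta\bigl(1-\tfrac1{10}-\tfrac14\bigr)\ge\beta/2 .
\end{equation}

\emph{The sample alone.} Suppose $Q$ is computed from $n$ examples and
independent randomness. Given the examples, the $\tau_x$ are independent;
let $\bar\tau_x$ be their means. Flipping one sign changes the law of the
examples by at most $(n/N)\cdot4\beta^2/(3/16)$ in Kullback--Leibler
divergence. Now $\E|\bar\tau_x|$ is the total variation distance between the
laws given $\tau_x=1$ and given $\tau_x=-1$. By convexity and Pinsker's
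inequality, it is at most $4\beta\sqrt{n/N}$. Bounding the conditional mean
and variance of $R(Q)$ gives
\[
  \E|R(Q)|\le\frac\Delta2\Bigl(4\beta\sqrt{n/N}+N^{-1/2}\Bigr).
\]
Hence, by Markov's inequality,
\begin{equation}\label{eq:fail}
  N\ge C\ \text{ and }\ n\le cN/\eps^2
  \quad\Longrightarrow\quad\Pr\{R(Q)\ge\beta/2\}\le1/10 .
\end{equation}
We use three instances, one for each term of $\mathsf n$. In each, a success
probability below $2/3$ on average over the hidden signs yields a fixed
instance on which the learner fails.

\emph{The first two terms.} Take $J=J_0$ and $D=1$, and let $\cH$ consist of
the anchors and $\cW_J$. Its VC dimension is at most $\log_2(24J^4)\le d$,
and Lemma~\ref{lem:track} applies with $\rho\equiv1$ and $g_j=\beta\tau_j$.
Alternatively, take $J=1$, $D=d$, and $\cH=\{\pm1\}^\cX$, with $\rho=\tau$
and $g_1=\beta$. Neither class depends on $\tau$, so~\eqref{eq:success}
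and~\eqref{eq:fail} give $n\ge c/\eps^3$ and $n\ge cd/\eps^2$.

\emph{The third term.} Take $J=J_0$, $k=\lfloor d/10\rfloor$, and
$D=\lfloor k/(18\log q)\rfloor$. If $D=0$, this term is $O(\eps^{-3})$ and we
are done, so assume $D\ge1$. Draw $\theta\in\{\pm1\}^J$ uniformly and
independently. Let $\cH_0$ consist of the anchors and decoys, and form $\cH$
by adding the \emph{planted} auditors
$x\mapsto w_{j(x)}\theta_{j(x)}\tau_x$ for $w\in\cW_J$.
Lemma~\ref{lem:track} applies with $\rho(x)=\theta_{j(x)}\tau_x$ and
$g_j=\beta\theta_j$.

On any $r$ points, the number of patterns of $\cH$ is at most
\[
  24J^4+16N^2\sum_{i\le2k}\binom ri\le40N^4\,4^k(3/2)^r .
\]
So a shattered set has $r\le5k+4\log(40N^4)$ points. This is at most $d$,
because $N\le d/\eps$ and $d\ge C\log(1/\eps)$.

Fix an oracle for $\cH_0$. Let the oracle for $\cH$ give the same answer
unless a planted auditor is strictly better. Consider the run of the learner
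with the oracle for $\cH_0$. Its queries are independent of $\theta$, even
given $\tau$. By Lemma~\ref{lem:decoy}, a planted auditor is strictly better
on one of them with probability at most
\[
  8J^2q\,e^{-k/(6D)}\le8J^2/q^2\le1/10 .
\]
Otherwise the true run coincides with this one, to whose output
\eqref{eq:fail} applies. Thus the learner succeeds with probability at most
$1/5$ unless $n>cJD/\eps^2=\Omega(d/(\eps^3\log q))$.
\end{proof}

\section{Explicit classes}\label{sec:explicit}

This section proves Theorem~\ref{thm:explicit}. The assumption is the
$k$-part bipartite planted clique conjecture of
\citet[Conjecture~2.3]{bb}. We need it only for tests whose error tends to
zero.

\begin{conjecture}\label{conj}
Consider a $J\times kM$ matrix of independent uniform bits, whose columns
form $k$ known groups of size $M$. In the planted version, we choose $k'$
uniformly random rows and one uniformly random column from each group, and
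set the entries where they meet to $1$. If $J$ and $kM$ are polynomially
related, $k'=o(\sqrt J)$, and $k=o(\sqrt{kM})$, then no randomized
polynomial-time test distinguishes the two versions with error $o(1)$.
\end{conjecture}

\paragraph{The class.}
Let $L=\lceil\log(1/\eps)\rceil$ and
\[
  \beta=L^3\eps,\quad\Delta=L^6\eps,\quad J=\lfloor1/(4\Delta)\rfloor,\quad
  k=\lfloor d/L^2\rfloor,\quad M=k^2,\quad k'=\lfloor\sqrt J/L\rfloor .
\]
These meet the conditions of the conjecture as $\eps\to0$. An input is a
triple $(j,i,z)\in[J]\times[k]\times\{\pm1\}^M$, and its block is $j$. The
class $\cH_\eps$ consists of the anchors and the functions
\[
  (j,i,z)\mapsto w_jz_{a_i},\qquad w\in\cW_J,\quad a\in[M]^k .
\]
For small $\eps$ we have $\log_2|\cH_\eps|\le d$. To solve ERM, enumerate the
anchors and the vectors $w$, and optimize each $a_i$ separately.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
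We turn such a learner into a test. Real arithmetic is carried out to
polynomially many bits, which changes probabilities by $o(1)$. In the planted
case, let $a_i$ be the planted column of group $i$.

\emph{From bits to Gaussians.} Let $\varphi_\mu$ be the $N(\mu,1)$ density,
with $\mu=1/L$. Replace each entry $1$ by a draw from $\varphi_\mu$. Replace
each entry $0$, using rejection sampling, by a draw from the density
proportional to $(2\varphi_0-\varphi_\mu)_+$. The negative part of
$2\varphi_0-\varphi_\mu$ lies beyond $L\log2$ and has mass
$e^{-\Omega(L^2)}$. Up to total variation $o(1)$, the entries are therefore
independent unit-variance Gaussians, with mean $\mu$ at planted positions and
mean $0$ elsewhere.

Multiply on the left by a uniformly random orthogonal matrix, and condition
on it and on the planted positions. The entries are still independent with
unit variance. Each planted column has the same mean vector $u$, where
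$\|u\|_2^2=k'/L^2$. The direction of $u$ is uniform, so
$\|u\|_\infty\le\sqrt{k'/J}$ with probability $1-o(1)$. Assume this from now
on. In the unplanted case, set $u=0$.

\emph{From Gaussians to examples.} Let $t=\lceil k'/(J\beta^2)\rceil$, which
is polynomially large in $1/\eps$. Replace each entry $G$ by the $t$ numbers
$G/\sqrt t+G_l-t^{-1}\sum_{l'}G_{l'}$, where $G_1,\dots,G_t$ are fresh
standard Gaussians. These numbers are independent, with unit variance and
mean $\E G/\sqrt t$. Take their signs. For each row $j$ and group $i$, we now
have $t$ independent vectors in $\{\pm1\}^M$ with independent coordinates.
All coordinates are unbiased except $a_i$, whose mean we call $4g_j$. Since
$|u_j|/\sqrt t\le\beta\le1$, we have
\[
  \frac{|u_j|}{8\sqrt t}\le|g_j|\le\frac{|u_j|}{\sqrt t}\le\beta,
  \qquad\text{and in the planted case}\qquad
  \frac1J\sum_jg_j^2\ge\frac{\beta^2}{128L^2}.
\]
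To make an example, draw $(j,i)$ and a sign $y$ uniformly. Let $z$ be $y$
times the next unused vector for $(j,i)$, and let $Y$ be Bernoulli with mean
$c_j+y/4$. Then $X=(j,i,z)$ is uniform and $f(X)=c_j+g_jz_{a_i}$. By
Chernoff's bound, we can make
\[
  n_0=\lfloor tJk/2\rfloor=\Omega(kk'/\beta^2)=\Omega(d\eps^{-5/2}/L^{12})
\]
examples without exhausting any pair $(j,i)$, except with probability $o(1)$.
Their joint law is thus within $o(1)$ of that of independent examples.

\emph{The test.} Run the learner on $L$ disjoint batches, which use at most
half of the examples. For each output $Q$, average
$(Y-c_{j(X)})(V-c_{j(X)})\one\{V\in I_{j(X)}\}$ over the other half, with
fresh draws $V\sim Q_X$. Report ``planted'' if some average exceeds
$\beta^2/(2L^3)$.

Given $Q$, an average has mean $\E[e(X)r_Q(X)]$, where $e(X)=g_jz_{a_i}$. Its
standard deviation is $O(\Delta/\sqrt{n_0})=O(\beta^2L^3/\sqrt{kk'})$, which
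is polynomially smaller than the threshold. In the unplanted case every mean
is zero. In the planted case some run succeeds with probability at least
$1-3^{-L}$. For that run, Lemma~\ref{lem:track} with $\rho(j,i,z)=z_{a_i}$
bounds the mean below by
\[
  \beta^2\Bigl(\frac1{128L^2}-\frac6{L^3}\Bigr)\ge\frac{\beta^2}{L^3}
\]
for small $\eps$. By Chebyshev's inequality the test has error $o(1)$,
contrary to Conjecture~\ref{conj}.
\end{proof}

\section{Deterministic predictors and the main theorem}\label{sec:det}

As in \citet{nr}, we fix the randomness of the predictor once per cell of a
partition. This is safe only if the forecasts at heavy atoms stay close to
their means. They enforce this with confidence intervals, whose union bound
costs a logarithm. We use the damping $\lambda$ instead.

\begin{theorem}[Deterministic output]\label{thm:det}
Let $\cX$ have a computable total order, and let $b=d+\log|\cS|$ and
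$r=\lceil\log(2/\delta)\rceil$. With $O(rT)$ samples and $O(rT|\cS|)$ calls,
one can find a deterministic predictor whose error is at most
$1/(2K)+C\kappa\sqrt{b/T}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Draw $T$ preliminary examples, and let $n_x$ count those with input $x$. Set
$\lambda(x)=1+n_x$. Let $p_1(x)$ be the average of their outcomes, or $1/2$
if $n_x=0$. Run Algorithm~\ref{alg} on $T$ fresh examples. Partition $\cX$
into \emph{cells}: the preliminary inputs as singletons, and the open
\emph{gaps} between and around them. Draw an independent uniform seed
$t_A\in[T]$ for each cell $A$, and put $p=p_{t_A}$ on $A$. Write
$\|p\|=\sup_{h,\sigma}\Gamma(p;h,\sigma)\ge0$. We first show that
$\E\|p\|\le C\sqrt{b/T}$.

\emph{Training.} Given $n_x$, the expected value of $(p_1(x)-f(x))^2$ is at
most $1/(4\max\{1,n_x\})$. Hence $\E\Phi_1\le1/2$. Integrating over $\zeta$
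shows that~\eqref{eq:reg} holds in expectation with error $C\sqrt{Tb}$. Its
left side is nonnegative because $\cS=-\cS$, so
$\E\sum_{s\le t}G_s\ge-C\sqrt{Tb}$ for every $t$. Together
with~\eqref{eq:pot}, these facts give
\begin{equation}\label{eq:train}
  \max_{t\le T}\E\Phi_t\le C,\qquad
  \E\sup_{h,\sigma}\frac1T\sum_t\Gamma(p_t;h,\sigma)\le C\sqrt{b/T}.
\end{equation}

\emph{Sizes of the cell contributions.} Let $a_A=\int_A|p-f|\,d\cD_X$. We
claim that $\E\sum_Aa_A^2\le C/T$. The gaps contribute at most the
probability that two fresh inputs lie in the same gap. On that event they are
adjacent when all $T+2$ inputs are sorted with random tie-breaking, which has
probability $2/(T+2)$. For an atom $x$ of mass $\omega_x$,
\[
  \omega_x^2(p_t(x)-f(x))^2\le\frac2T\,\omega_x\lambda(x)(p_t(x)-f(x))^2
  +\omega_x^2\one\{n_x<T\omega_x/2\}.
\]
By Chernoff's bound, the singletons therefore contribute at most
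$(2/T)\max_t\E\Phi_t+\sum_x\omega_x^2e^{-T\omega_x/8}\le C/T$.

\emph{Rounding.} Condition on everything but the seeds. Then
$\Gamma(p;h,\sigma)$ is a sum of independent contributions
$\Gamma_A(h,\sigma)$ from the cells, and its mean is
$T^{-1}\sum_t\Gamma(p_t;h,\sigma)$. By symmetrization, the expected supremum
of its excess over this mean is at most
$2\E\sup_{h,\sigma}\sum_A\upsilon_A\Gamma_A(h,\sigma)$, with uniform signs
$\upsilon_A$. Given the seeds, and ignoring cells with $a_A=0$, draw
$x_A\in A$ with law proportional to $|p-f|\,d\cD_X$. Then
\[
  \Gamma_A(h,\sigma)=a_A\,\E_{x_A}\bigl[h(x_A)\,
  \sigma(\lfloor p(x_A)\rceil)\sgn(p(x_A)-f(x_A))\bigr].
\]
Move these expectations outside the supremum, apply~\eqref{eq:rad} for each
$\sigma$, and take the maximum over $\cS$. This bounds the expected excess by
$C\sqrt b\,\E\|a\|_2\le C\sqrt{b/T}$. With~\eqref{eq:train}, we obtain
$\E\|p\|\le C\sqrt{b/T}$.

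\emph{Confidence.} Build $r$ independent candidates $p$. By Markov's
inequality, one of them has $\|p\|\le3C\sqrt{b/T}$, except with probability
$3^{-r}\le\delta/2$. Draw $rT$ further observations. Apply
Lemma~\ref{lem:mart} to the fixed maps
$\sigma(\lfloor p(X)\rceil)\sgn(p(X)-Y-U)$, for all candidates and all
$\sigma\in\cS=-\cS$. With probability $1-\delta/2$, the empirical versions of
all the $\|p\|$ are accurate to within
\[
  C\sqrt{(b+\log(2r/\delta))/(rT)}=O(\sqrt{b/T}).
\]
Each of them takes $|\cS|$ calls to compute. Return $\lfloor p\rceil$ for the
candidate with the smallest one, and apply~\eqref{eq:convert} to this single
predictor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(b) was proved in Section~\ref{sec:mc}. For part~(a), take
$K=\lceil1/\eps\rceil$ and $T=\lceil C\kappa^2b/\eps^2\rceil$ in
Theorem~\ref{thm:batch} or Theorem~\ref{thm:det}. The error is then at most
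$\eps$.

Use $\cS_\ell$ with $\ell=\min\{m,\lfloor\frac12\log_2q\rfloor\}$. By
Lemma~\ref{lem:tests}, $b=O(\bar d+\ell)$ and $\kappa^2=O(1/(\eps\ell))$.
Since $1/\ell=O(\eps+1/\log q)$,
\[
  T=O\bigl(\eps^{-3}(1+\bar d/\ell)\bigr)=O(\mathsf n(\bar d,\eps,q)),
  \qquad
  T|\cS_\ell|=O(\sqrt q\,\bar d/\eps^5).
\]
The number of calls is thus at most $q$. For the variant, the Hadamard family
gives $T=O(\bar d/\eps^3)$ and $T|\cS|=O(\bar d/\eps^4)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two halves of Theorem~\ref{thm:main} rest on one construction: a
four-wise independent vector with a free sign on each of several pieces. On
the prediction values it supplies the learner's tests, and on the inputs it
supplies the adversary's decoys.

Some questions are not settled here. Our lower bound needs
$d\ge C\log(1/\eps)$; for smaller $d$ we prove only the upper bound
$O(\eps^{-3})$. We do not know the least polynomial number of calls at which
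the trade-off begins. The deterministic predictor still uses an order and
stored inputs, as in \citet{oko}. Finally, for explicit classes with
efficient ERM, the dimension term lies between $d\eps^{-5/2}$
(conditionally, and up to logarithms) and $d\eps^{-3}$.

\appendix

\section{Proof of the hybrid regret bound}\label{app:hybrid}

We keep the three steps of \citet{bh}: reduce regret to stability, bound
stability at the observed inputs, and transfer the bound to a fresh input by
a change of measure. With integer noise, some inputs receive weight exactly
zero and act as a holdout sample. A monotone coupling replaces their union
bound over disagreement sets.

\paragraph{Conventions.}
Given inputs $x_1,\dots,x_n$ and weights $W\in\mathbb Z^n$, the score of $h$
is $S(h)=\sum_sW_sh(x_s)$. Scores differ by even integers, so the margin
\[
  \mar(x)=\tfrac12\Bigl(\max_{h(x)=1}S(h)-\max_{h(x)=-1}S(h)\Bigr)
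\]
lies in $\mathbb Z\cup\{\pm\infty\}$. For $z\in\{\pm1\}^n$, let $\mathsf P_z$
be the law of $z+\xi$, and let
$\psi_z(x)=\E_{W\sim\mathsf P_z}2^{-|\mar(x)|}$. We write $\psi^n$ for this
function when the inputs and signs are $(X_s,Z_s)_{s\le n}$. Let $\bar h_t$
be the mean of $h_t$ given the earlier rounds.

\begin{lemma}[Reduction to stability]\label{lem:stab}
For every sequence $(X_t,Z_t)_{t\le T}$,
\[
  \sup_h\sum_tZ_t\bigl(h(X_t)-\bar h_t(X_t)\bigr)\le3\sum_t\psi^{t-1}(X_t).
\]
\end{lemma}

\begin{proof}
Fix the sequence, and draw a single auxiliary noise vector $\xi$. Let
$W=Z+\xi$ and $M_t=\max_h\sum_{s\le t}W_sh(X_s)$. Let $y_t$ be the label at
$X_t$ of the oracle's answer on the first $t-1$ weights, and let $\mu_t$ be
the absolute margin at $X_t$ under those weights. Then
\[
  M_t-M_{t-1}-W_ty_t=2(-W_ty_t-\mu_t)_+\le2(1-\xi_ty_t-\mu_t)_+ .
\]
The noise $\xi_t$ is symmetric and independent of $(y_t,\mu_t)$, and
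$\E(1+\xi_t-\mu)_+=\frac432^{-\mu}$ for integers $\mu\ge0$. So the right side
has mean $\frac83\psi^{t-1}(X_t)$. Sum over $t$, using
$\E[W_ty_t]=Z_t\bar h_t(X_t)$ and $\E M_T\ge\sup_h\sum_tZ_th(X_t)$.
\end{proof}

\begin{lemma}[Observed inputs]\label{lem:obs}
For all $x_1,\dots,x_n$ and $z$, we have $\sum_s\psi_z(x_s)\le C\sqrt{dn}$.
\end{lemma}

\begin{proof}
Let $\hat h$ maximize the score for $W=z+\xi$. Fix $s$ and condition on all
the noise except $\xi_s$. Then $\mar(x_s)=a+\xi_s$ for a fixed $a$. We claim
that $\E2^{-|a+\xi_s|}\le\E[\xi_s\hat h(x_s)]$. Both sides vanish if $a$ is
infinite. Otherwise we may assume $a\ge0$ by symmetry. Since
$\hat h(x_s)=\sgn(a+\xi_s)$ whenever $a+\xi_s\ne0$,
\[
  \E[\xi_s\hat h(x_s)]=\E[\xi_s(\hat h(x_s)-1)]
  \ge\frac23\sum_{j>a}j2^{-j}=\frac23(a+2)2^{-a}.
\]
Direct summation gives $\E2^{-|a+\xi_s|}=\frac13(a+\frac53)2^{-a}$, which
proves the claim. Hence
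$\sum_s\psi_z(x_s)\le\E\sup_h\sum_s\xi_sh(x_s)\le C\sqrt d\,\E\|\xi\|_2$
by~\eqref{eq:rad}, and $\E\|\xi\|_2\le2\sqrt n$.
\end{proof}

\begin{lemma}[A fresh input]\label{lem:fresh}
If $n\ge1$ and $x_1,\dots,x_n$ are independent draws from $\cD_X$, then
\[
  \E\max_{z\in\{\pm1\}^n}\exp\Bigl(\frac n{48}\E_X\psi_z(X)\Bigr)
  \le e^{C\sqrt{dn}}.
\]
\end{lemma}

\begin{proof}
Fix an integer $r\ge0$. Call $h$ a \emph{near leader} if its score is within
$2r$ of the maximum. The set $A(W)=\{x:|\mar(x)|\le r\}$ is exactly where
near leaders disagree. Let $\mu(W)=\cD_X(A(W))$ and
$I(W)=\{s:x_s\in A(W)\}$.

\emph{Removing the dependence on $z$.} Fix the inputs. For a labeling $y$ of
them realized by $\cH$, and a set $I\subseteq[n]$, define
\[
  F_{y,I}(W)=e^{n\mu(W)/48-3|I|}\,
  \one\{y\text{ has maximum score and }I(W)=I\}.
\]
Suppose $F_{y,I}(W)>0$ and $s\notin I$. Every near leader then has label
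$y_s$ at $x_s$. Adding $y_s$ to $W_s$ raises all their scores by one and
raises no score by more. It therefore preserves the set of near leaders and
the value of $F_{y,I}$. So $F_{y,I}$ is nondecreasing in $y_sW_s$ for every
$s\notin I$.

Now move the center of the noise from $z$ to $y$. On coordinates outside $I$,
this can only increase the mean of $F_{y,I}$. On each coordinate in $I$, it
changes probabilities by a factor of at most $4$. Thus
$\E_{\mathsf P_z}F_{y,I}\le4^{|I|}\E_{\mathsf P_y}F_{y,I}$. Let
$\bar{\mathsf P}(W)=\max_y\mathsf P_y(W)$, where $y$ ranges over the realized
labelings. Summing over $y$ and $I$, and using $4\le e^2$, gives for every $z$
\begin{equation}\label{eq:change}
  \E_{W\sim\mathsf P_z}e^{n\mu(W)/48-3|I(W)|}
  \le B_r:=\Pi(n)\sum_{W\in\mathbb Z^n}\bar{\mathsf P}(W)\,e^{n\mu(W)/48-|I(W)|}.
\end{equation}

\emph{Averaging over the inputs.} Fix $W$, and let $n_0(W)$ be its number of
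zero entries. The inputs with weight zero do not affect $A(W)$. They do not
affect $\bar{\mathsf P}(W)$ either, because $\Pr\{y_s+\xi_s=0\}=1/6$ for both
values of $y_s$. Each of them falls in $A(W)$ independently with probability
$\mu(W)$. So averaging $e^{-|I(W)|}$ over these inputs gives at most
$e^{-\mu(W)n_0(W)/2}$, and
\[
  \E B_r\le\Pi(n)\,\E\sum_W\bar{\mathsf P}(W)
  \bigl(1+e^{n/48}\one\{n_0(W)<n/12\}\bigr)\le2\Pi(n)^2 .
\]
The last step uses $\bar{\mathsf P}\le\sum_y\mathsf P_y$ and the Chernoff
bound $\mathsf P_y\{n_0(W)<n/12\}\le e^{-n/48}$.

\emph{Combining the radii.} We have
$2^{-|\mar(x)|}=\sum_{r\ge0}2^{-r-1}\one\{|\mar(x)|\le r\}$. Jensen's
inequality and~\eqref{eq:change} therefore give, for every $z$,
\[
  \exp\Bigl(\frac n{48}\E_X\psi_z(X)-3\sum_s\psi_z(x_s)\Bigr)
  \le\sum_{r\ge0}2^{-r-1}B_r .
\]
The lemma follows from Lemma~\ref{lem:obs} and the bound
$\log\Pi(n)\le2\sqrt{dn}$, a consequence of the Sauer--Shelah lemma.
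\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Let $b=d+\log(1/\zeta)$ and $\vartheta_n=\E_X\psi^n(X)\le1$. For $n\ge b$,
Lemma~\ref{lem:fresh} and Markov's inequality give
\[
  \Pr\bigl\{n\vartheta_n/48>C\sqrt{dn}+4\sqrt{bn}\bigr\}
  \le e^{-4\sqrt{bn}}\le e^{-2b-2\sqrt n}.
\]
These probabilities sum to at most $\zeta/3$. Outside their union,
$\vartheta_n\le C\sqrt{b/n}$ for all $n\ge1$, so
$\sum_{n<T}\vartheta_n\le C\sqrt{Tb}$. Both
$\psi^{t-1}(X_t)-\vartheta_{t-1}$ and $Z_t(\bar h_t(X_t)-h_t(X_t))$ are
bounded martingale differences. By Azuma's inequality, each of their sums is
at most $C\sqrt{Tb}$, except with probability $\zeta/3$. Now apply
Lemma~\ref{lem:stab}.
\end{proof}

\section{Proof of the martingale lemma}\label{app:mart}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
We use sequential symmetrization, as in \citet{rst}. Condition on the
independent randomness, and let $S$ be the supremum in the lemma. For
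independent copies $O'_t$ and $\gamma>0$, Jensen's inequality gives
\[
  \E e^{\gamma S}\le\E\exp\Bigl(\gamma\sup_h\sum_t
  \bigl(h(X'_t)z_t(O'_t)-h(X_t)z_t(O_t)\bigr)\Bigr).
\]
Generate these variables from independent pairs $(O_t^+,O_t^-)$ and uniform
signs $\upsilon_t$, by setting $O'_t=O_t^{\upsilon_t}$ and
$O_t=O_t^{-\upsilon_t}$. The inner supremum is at most $S_++S_-$, where
\[
  S_\pm=\sup_h\sum_t\pm\upsilon_tz_t(O_t^\pm)h(X_t^\pm).
\]
Given all the pairs, $z_t$ depends only on $\upsilon_1,\dots,\upsilon_{t-1}$.
So each of the two sequences $(\pm\upsilon_tz_t(O_t^\pm))_t$ consists of
independent uniform signs. Cauchy--Schwarz and~\eqref{eq:rad} give
$\E e^{\gamma S}\le\exp(2C\gamma\sqrt{dT}+2\gamma^2T)$, and Chernoff's bound
finishes the proof.
\end{proof}

\end{document}
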